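# A Short Time-domain Proof of Scale-free Delayed Regulated Synchronization for Discrete-time Multi-agent Systems on Directed Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nojavanzadeh, Liu, Saberi and Stoorvogel showed that scale-free protocols achieve delayed regulated synchronization of discrete-time linear multi-agent systems (MAS) on directed trees, for arbitrary unknown constant communication delays. This paper gives a short, self-contained proof of all three of their theorems. Identical agents are assumed stabilizable and detectable, with no eigenvalues outside the unit circle. Non-identical agents are assumed stabilizable, right-invertible and detectable from a local measurement, and their exosystem has no eigenvalues outside the unit circle. Convergence follows from one induction with three one-line steps. The pre-compensators needed for non-identical agents are constructed by an explicit formula.

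## I. Introduction

When agents communicate with unknown delays, it is natural to ask that each one follow the reference with the lag accumulated on the way to it. Delayed synchronization goes back to Chopra and Spong [5], and was developed for non-constant trajectories on directed trees in [4]. Known delays can instead be compensated by prediction [9].

Nojavanzadeh, Liu, Saberi and Stoorvogel [1] proved that the collaborative protocols of [3] achieve delayed regulated synchronization on every directed tree. The design is *scale-free*: it uses neither the graph, nor the number of agents, nor the delays. A related journal article is [2]. We have not had access to its text, so our comparisons are with [1], the simplest proof known to us.

That proof relies on two pieces of machinery.

1. *Frequency-domain analysis of the network.* The clock of each agent is shifted, the agents are stacked in Kronecker form, and a stability criterion for delay systems due to Zhang, Saberi and Stoorvogel is invoked. For each protocol, one then checks the delay-free network and a determinant condition at all frequencies.
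2. *Structural homogenization.* For non-identical agents, a remodeled exosystem and pre-compensators are imported from [6] (see [7] for discrete time). That construction squares each agent down, equalizes the orders of its infinite zeros, and applies observer-based feedback in a normal form.

We use neither.

- We argue one agent at a time, modulo sequences that tend to zero. Once an agent's parent has converged, every delayed term in the agent's error equations is such a sequence. The delays therefore disappear before any stability analysis is needed, and one argument covers all three protocols.
- We homogenize an agent by stabilizing it and placing a filtered right inverse in front of it. A short reachability argument handles arbitrary initial conditions, even when the filter is unstable.

The protocols and the synchronization theorems are those of [1]. Our error variables are single-agent versions of those in [1], [3], and [1] also proceeds from the root to the leaves when it checks its determinant condition. Assigning a transfer matrix through a right inverse is the classical idea of exact model matching; see for example [8]. Our contribution is the shorter proof.

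### Notations and definitions

A matrix is *Schur stable* if its eigenvalues lie in the open unit disc. For a sequence $f$, put $f^+(k)=(\sigma f)(k)=f(k+1)$. We write $f\approx g$ if $f(k)-g(k)\to0$ as $k\to\infty$. This relation is preserved by sums, by multiplication with constant matrices, and by fixed time shifts.

The only stability fact we need is

$$
M\text{ Schur stable and } f^+\approx Mf\quad\Longrightarrow\quad f\approx0. \tag{1}
$$

To see it, choose a vector norm whose induced norm satisfies $\gamma=\|M\|<1$. For each $\varepsilon>0$ we eventually have $|f(k+1)|\le\gamma|f(k)|+\varepsilon$. Hence $\limsup|f(k)|\le\varepsilon/(1-\gamma)$.

As in [1], $\mathbb G^N$ is the set of weighted directed trees on $\{1,\dots,N\}$ with root $1$, numbered so that each $i\ge2$ has its unique parent $\pi(i)$ among $1,\dots,i-1$. The edge into $i$ has weight $a_i>0$. We regard the exosystem as node $0$ and put $\pi(1)=0$.

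## II. Homogeneous MAS with non-introspective agents

The agents and the exosystem are

$$
x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i\qquad(i=1,\dots,N), \tag{2}
$$

$$
x_r^+=Ax_r,\qquad y_r=Cx_r. \tag{3}
$$

**Assumption 1.** The pair $(A,B)$ is stabilizable, the pair $(C,A)$ is detectable, and $A$ has spectral radius at most one.

Each protocol transmits an internal variable $\chi_i$. With $y_0=y_r$ and $\chi_0=0$, agent $i$ receives

$$
\begin{aligned}
\bar\zeta_i(k)&=w_i\big(y_i(k)-y_{\pi(i)}(k-\kappa_i)\big),\\
\hat\zeta_i(k)&=w_i\big(\chi_i(k)-\chi_{\pi(i)}(k-\hat\kappa_i)\big),
\end{aligned} \tag{4}
$$

where $w_1=1/2$ and $w_i=a_i/(2+a_i)$ for $i\ge2$. These are the signals (8) and (10) of [1], written out for a tree. Note that $0<w_i<1$.

The delays $\kappa_i,\hat\kappa_i$ are arbitrary nonnegative integers, and signal values before time $0$ are arbitrary. The total delay from the exosystem to agent $i$ is given by

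$$
\kappa_{0r}=0,\qquad \kappa_{ir}=\kappa_i+\kappa_{\pi(i)r}. \tag{5}
$$

**Problem 1.** From $(A,B,C)$ alone, construct a linear protocol

$$
x_{c,i}^+=A_cx_{c,i}+B_{c1}\bar\zeta_i+B_{c2}\hat\zeta_i,\qquad u_i=F_cx_{c,i},\qquad \chi_i=H_cx_{c,i},
$$

that achieves *delayed regulated state synchronization*,

$$
x_i(k)-x_r(k-\kappa_{ir})\to0\qquad(i=1,\dots,N), \tag{6}
$$

for every $N$, every graph in $\mathbb G^N$, all delays and all initial conditions.

### A. Protocol design

Choose $K$ and $H$ so that $A-BK$ and $A-HC$ are Schur stable. The protocols of [1] are the following.

> **Protocol 1: full-state coupling ($C=I$).**
>
> $$\chi_i^+=A\chi_i+Bu_i+A\bar\zeta_i-A\hat\zeta_i,\qquad u_i=-K\chi_i.$$

> **Protocol 2: partial-state coupling.**
>
> $$\hat x_i^+=A\hat x_i-BK\hat\zeta_i+H(\bar\zeta_i-C\hat x_i), \tag{7}$$
>
> $$\chi_i^+=A\chi_i+Bu_i+A\hat x_i-A\hat\zeta_i,\qquad u_i=-K\chi_i. \tag{8}$$

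Protocol 1 is (8) with $\hat x_i:=\bar\zeta_i$, so we treat the two together.

**Theorem 1** ([1, Theorems 1 and 2]). *Under Assumption 1, Protocol 2 solves Problem 1, and so does Protocol 1 when $C=I$. Moreover, (6) remains true if the state equation in (2) is weakened to $x_i^+\approx Ax_i+Bu_i$.*

*Proof of Theorem 1.* Put $e_0=0$ and $e_i(k)=x_i(k)-x_r(k-\kappa_{ir})$. We show by induction on $i$ that $e_i\approx0$ and $\chi_i\approx0$. Both hold for $i=0$.

Let $i\ge1$. By (5), the reference cancels in (4), so for large $k$

$$
\bar\zeta_i(k)=w_iC\big(e_i(k)-e_{\pi(i)}(k-\kappa_i)\big).
$$

Since $\pi(i)<i$, both $e_{\pi(i)}$ and $\chi_{\pi(i)}$ tend to zero. Dropping the index $i$, we therefore have

$$
\bar\zeta\approx wCe,\qquad \hat\zeta\approx w\chi,\qquad e^+\approx Ae-BK\chi. \tag{9}
$$

No delay remains. We now apply (1) three times, each line using the conclusion of the line before:

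$$
\begin{aligned}
&\text{by (7), (9):} & (we-\hat x)^+&\approx(A-HC)(we-\hat x), &&\text{so } \hat x\approx we;\\
&\text{by (8), (9):} & (e-\chi)^+&\approx(1-w)A\,(e-\chi), &&\text{so } \chi\approx e;\\
&\text{by (9):} & e^+&\approx(A-BK)\,e, &&\text{so } e\approx0.
\end{aligned}
$$

The matrix $(1-w)A$ is Schur stable because its spectral radius is at most $1-w<1$. For Protocol 1 the first line is unnecessary, since $\hat x=\bar\zeta\approx we$ by (9). In both cases $\chi\approx e\approx0$, which completes the induction. ∎

## III. Heterogeneous MAS with introspective agents

Now the agents and the exosystem are

$$
x_i^+=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^p,\qquad z_i=C_i^mx_i, \tag{10}
$$

$$
x_r^+=A_rx_r,\qquad y_r=C_rx_r,\qquad x_r\in\mathbb R^{n_r}. \tag{11}
$$

Agent $i$ measures $z_i$ locally and receives the signals (4).

**Problem 2.** From the models of the agents and the exosystem alone, construct linear dynamic protocols with inputs $\bar\zeta_i,\hat\zeta_i,z_i$ and output $u_i$, each transmitting a linear function $\chi_i$ of its state. They must achieve *delayed regulated output synchronization*,

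$$
y_i(k)-y_r(k-\kappa_{ir})\to0\qquad(i=1,\dots,N), \tag{12}
$$

for every $N$, every graph in $\mathbb G^N$, all delays and all initial conditions.

**Assumption 2.** The spectral radius of $A_r$ is at most one, and for each $i$:

1. $(A_i,B_i)$ is stabilizable and $(C_i^m,A_i)$ is detectable;
2. the agent is right-invertible, that is, $G_i(\lambda)=C_i(\lambda I-A_i)^{-1}B_i$ has a real rational right inverse $G_i^\dagger(\lambda)$.

This is implied by Assumptions 2 and 3 of [1]. Those also require detectability of $(C_i,A_i)$, observability of $(C_r,A_r)$, and that the eigenvalues of $A_r$ lie on the unit circle. We do not use these further conditions.

Fix an integer $q\ge n_r$ large enough that every $\lambda^{-q}G_i^\dagger(\lambda)$ is proper. It plays the role of the common bound $n_q$ on the orders of infinite zeros in [1]. Apart from the exosystem, it is the only model information that the agents share.

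### A. Architecture of the protocol

As in [1], each agent is given a local pre-compensator with a new input $v_i$,

$$
\xi_i^+=A_{i,h}\xi_i+B_{i,h}z_i+E_{i,h}v_i,\qquad u_i=C_{i,h}\xi_i+D_{i,h}v_i. \tag{13}
$$

Its purpose is to make the agent imitate a common target model, to which Protocol 2 can be applied.

**Definition 1.** A target model $(\check A,\check B,\check C)$ and pre-compensators (13) form a *homogenizing design* if the following hold.

- **(a)** The target model satisfies Assumption 1.
- **(b)** Every output of (11) can be written as $y_r=\check C\check x_r$ with $\check x_r^+=\check A\check x_r$.
- **(c)** For every input $v_i$ and every initial state of (10) and (13), there are sequences $x_i^h$ and $\rho_i\approx0$ such that

$$
(x_i^h)^+=\check Ax_i^h+\check B(v_i+\rho_i),\qquad y_i=\check Cx_i^h.
$$

The design specified in Steps 1 and 2 of [1, Protocol 3] has these properties. Its existence is quoted there from [6]. We prove existence directly.

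### B. Protocol design

**Lemma 1.** *Under Assumption 2, a homogenizing design exists.*

*Proof of Lemma 1.* **Target model.** Let

$$
\alpha(\lambda)=\lambda^{q-n_r}\det(\lambda I-A_r).
$$

Let $(\check A,\check B,\check C)$ be the block companion realization of the equation $\alpha(\sigma)y=v$ in $\mathbb R^p$, with state $(y(k),\dots,y(k+q-1))$. It is controllable and observable, and the eigenvalues of $\check A$ are the roots of $\alpha$. This gives (a).

By the Cayley–Hamilton theorem, $\alpha(\sigma)y_r=C_r\alpha(A_r)x_r=0$, which gives (b). For (c), take $x_i^h(k)=(y_i(k),\dots,y_i(k+q-1))$. It then suffices to arrange that

$$
\alpha(\sigma)y_i\approx v_i. \tag{14}
$$

**Pre-compensator.** Fix $i$. Choose $F$ and $L$ so that $A_i-B_iF$ and $A_i-LC_i^m$ are Schur stable, and apply the observer-based feedback

$$
s^+=A_is+B_iu_i+L(z_i-C_i^ms),\qquad u_i=-Fs+\mu. \tag{15}
$$

In the state $X=(x_i,\,x_i-s)$, the stabilized agent is

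$$
X^+=\Phi X+\begin{pmatrix}B_i\\0\end{pmatrix}\mu,\qquad y_i=\Psi X, \tag{16}
$$

where

$$
\Phi=\begin{pmatrix}A_i-B_iF&B_iF\\0&A_i-LC_i^m\end{pmatrix},\qquad \Psi=\begin{pmatrix}C_i&0\end{pmatrix}.
$$

The matrix $\Phi$ is Schur stable. Generate $\mu$ from $v_i$ by a minimal realization of the proper filter

$$
R(\lambda)=\big(I+F(\lambda I-A_i)^{-1}B_i\big)\,\frac{G_i^\dagger(\lambda)}{\alpha(\lambda)}. \tag{17}
$$

Together, (15) and (17) have the form (13). Since

$$
B_i\big(I+F(\lambda I-A_i)^{-1}B_i\big)=(\lambda I-A_i+B_iF)(\lambda I-A_i)^{-1}B_i,
$$

the transfer matrix from $v_i$ to $y_i$ is

$$
C_i(\lambda I-A_i+B_iF)^{-1}B_i\,R(\lambda)=\frac{G_i(\lambda)G_i^\dagger(\lambda)}{\alpha(\lambda)}=\frac{I}{\alpha(\lambda)}. \tag{18}
$$

**Initial conditions.** A minimal realization is reachable. We can therefore extend $v_i$ to negative times, with finitely many nonzero values there, so that the filter starts from rest and arrives at its actual initial state at time $0$.

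Let $X^\circ$ be the response of (16), also from rest, to the resulting filter output. The whole series connection has now started from rest, so (18) gives $\alpha(\sigma)\Psi X^\circ=v_i$.

For $k\ge0$, the sequences $X$ and $X^\circ$ are driven by the same $\mu$. Thus $\omega=X-X^\circ$ satisfies $\omega^+=\Phi\omega$, and

$$
\alpha(\sigma)y_i=v_i+\Psi\alpha(\Phi)\,\omega.
$$

Since $\Phi$ is Schur stable, $\omega\approx0$, and (14) follows. ∎

> **Protocol 3: heterogeneous MAS.** Take a homogenizing design. Run Protocol 2 for the model $(\check A,\check B,\check C)$, with $v_i$ in place of $u_i$, and feed $v_i=-K\chi_i$ into the pre-compensator (13).

Written out, this is protocol (47) of [1].

**Theorem 2** ([1, Theorem 3]). *Under Assumption 2, Problem 2 is solvable. Protocol 3 solves it for every homogenizing design, including the one in Lemma 1 and the one specified in [1].*

*Proof of Theorem 2.* A homogenizing design exists by Lemma 1. Take any such design and any closed-loop trajectory. By (b) and (c),

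$$
(x_i^h)^+\approx\check Ax_i^h+\check Bv_i,\qquad y_i=\check Cx_i^h,\qquad \check x_r^+=\check A\check x_r,\qquad y_r=\check C\check x_r.
$$

By (a), Theorem 1 applies and gives $x_i^h(k)-\check x_r(k-\kappa_{ir})\to0$. Multiplying by $\check C$ yields (12). ∎

**Remark 1.** Like Theorem 3 of [1], Theorem 2 concerns outputs. It does not assert that the internal signals of a compensated agent stay bounded. The target model of Lemma 1 may also have larger dimension than the smallest one allowed in [1], but Theorem 2 applies to both.

## IV. Numerical example

We carry out Lemma 1 by hand for the exosystem and the fifth agent of Example 2 in [1]. Here $q=3$, $\alpha(\lambda)=\lambda^3-\lambda^2+\lambda-1$, and

$$
A_5=\begin{pmatrix}0&1&0\\0&0&1\\-2&1&0\end{pmatrix},\qquad B_5=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad C_5=\begin{pmatrix}1&0&0\end{pmatrix},\qquad C_5^m=I.
$$

The companion realization of $1/\alpha$ is the target model chosen in [1]. Take $F=\begin{pmatrix}-2&1&0\end{pmatrix}$ and $L=A_5$. Since $G_5^\dagger(\lambda)=\lambda^3-\lambda+2$, formula (17) gives $R(\lambda)=\lambda^3/\alpha(\lambda)$, that is,

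$$
\mu(k)=\mu(k-1)-\mu(k-2)+\mu(k-3)+v_5(k).
$$

For $k\ge1$ the observer is exact, so $y_5(k+3)=\mu(k)$. Whatever the initial conditions, it follows that

$$
y_5(k+3)-y_5(k+2)+y_5(k+1)-y_5(k)=v_5(k)\qquad(k\ge4).
$$

The compensated agent therefore obeys the target model exactly after four steps.
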